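# A short proof of the cumulative coherence bounds for $\ell_{1-2}$-minimization in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Xie, Liang, Zhang and Xie on stable recovery by $\ell_{1-2}$-minimization. For a measurement matrix with unit columns, that theorem bounds the recovery error under a condition on the cumulative coherences $\mu_1(s-1)$ and $\mu_1(2s-1)$, where $s\ge 2$. We estimate one row of the Gram matrix at a time, so that no decomposition into sparse vectors and no majorization lemma is needed. The resulting inequality implies the theorem with its original constants, as well as its one-parameter companion. It also remains finite when their conditions hold with equality, and it allows $\mu_1(s)$ in place of $\mu_1(2s-1)$.

**Keywords:** $\ell_{1-2}$-minimization, Cumulative coherence, Sparse signal, Stable recovery

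## 1 Introduction

Compressed sensing asks how a sparse or nearly sparse signal $x\in\mathbb R^n$ can be found from measurements $y\approx Ax$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. Looking for a sparsest vector consistent with the data gives the $\ell_0$-minimization problem
$$\min_{z\in\mathbb R^n}\|z\|_0\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon ,$$
where $\epsilon\ge0$ is the noise level. This problem is NP-hard [5], so $\|z\|_0$ is usually replaced by another penalty.

The best understood penalty is the $\ell_1$ norm. For matrices with unit columns, Tropp [7] proved exact recovery of $s$-sparse signals when $\mu_1(s-1)+\mu_1(s)<1$. Stable recovery was obtained by Cai, Wang and Xu [1] under the coherence condition $\mu_1(1)<1/(2s-1)$, and by Li and Chen [6] when $\mu_1(s-1)+\mu_1(2s-1)<1$.

A nonconvex alternative is the $\ell_{1-2}$-minimization problem [12]:
$$\min_{z\in\mathbb R^n}\|z\|_1-\|z\|_2\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon. \tag{1}$$
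Coherence guarantees for this penalty appear in [8, 10]. Xie, Liang, Zhang and Xie [11] gave two guarantees in terms of cumulative coherence, which are restated in Theorems 2 and 3 below.

The only proof known to us of their main theorem is the one in [11]. It rests on two substantial imported results. The first is the inner product estimate [6, Lemma 2.3], which is derived from a polarization argument and the sparse representation of a polytope [3, Lemma 1.1]. The second is the majorization inequality [2, Lemma 5.5]. Their one-parameter theorem needs a separate proof, by block decomposition.

In this paper we remove both imported results and the block decomposition. The observation is that cumulative coherence bounds sums along the rows of the Gram matrix. A row can therefore be paired directly with the whole tail of the error vector, and the tail never has to be written in terms of sparse vectors. A single inequality then yields all four theorems of [11], and its proof uses no outside result beyond the triangle and Cauchy–Schwarz inequalities.

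Section 2 contains the one lemma we need. Section 3 proves the recovery theorems and credits the standard steps, and Section 4 concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$. For $T\subset[n]$, the vector $x_T$ agrees with $x$ on $T$ and vanishes on the complement $T^c$. We put $\sigma_s(x)_1=\|x_{T^c}\|_1$, where $T$ indexes $s$ entries of $x$ of largest absolute value. Throughout, the columns $A_1,\dots,A_n$ of $A$ have unit $\ell_2$ norm, and $g_{ij}=|\langle A_i,A_j\rangle|$.

## 2 Preliminary

**Definition 1 ([5, 7])** *For $0\le s<n$, the cumulative coherence of $A$ is*
$$\mu_1(s)=\max\Big\{\sum_{j\in J}g_{ij}\ :\ i\in[n],\ J\subset[n]\setminus\{i\},\ |J|=s\Big\}.$$

Thus $\mu_1(0)=0$, and $\mu_1$ is nondecreasing. The following lemma is the familiar greedy bound for the fractional knapsack problem [4], applied to one row of $(g_{ij})$.

**Lemma 1** *Let $1\le s<n$, and let $v\in\mathbb R^n$ satisfy $\|v\|_\infty\le\lambda$ and $\|v\|_1\le s\lambda$. If $v_i=0$, then*
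$$|\langle A_i,Av\rangle|\le\lambda\,\mu_1(s).$$

**Proof:** Let $J$ index the $s$ largest of the numbers $g_{ij}$, $j\ne i$, and let $t=\min_{j\in J}g_{ij}$. Then $g_{ij}-t$ is nonnegative for $j\in J$ and nonpositive for the other $j\ne i$. Hence
$$\sum_{j\ne i}g_{ij}|v_j|\le t\|v\|_1+\sum_{j\in J}(g_{ij}-t)|v_j|\le ts\lambda+\lambda\sum_{j\in J}(g_{ij}-t)=\lambda\sum_{j\in J}g_{ij}.$$
The left side is at least $|\langle A_i,Av\rangle|$, and the right side is at most $\lambda\mu_1(s)$. □

## 3 Main result

We first prove an error bound in terms of any two numbers $a$ and $b$ that dominate $\mu_1(s-1)$ and $\mu_1(s)$. The theorems of [11] will follow from two choices of these numbers.

**Theorem 1** *Let $1\le s<n$, $a\ge\mu_1(s-1)$, $b\ge\mu_1(s)$ and $\delta=1-a-b$. Suppose that*
$$K:=\big(\sqrt s-\tfrac12\big)\delta-\sqrt2\,b>0. \tag{2}$$
*Let $\|y-Ax\|_2\le\epsilon$. Let $\overline x$ be a solution of (1) or, more generally, a feasible point whose objective value is at most that of $x$. Then*
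$$K\,\|\overline x-x\|_2\le(\delta+2\sqrt2\,b)\,\sigma_s(x)_1+2\sqrt{2s(1+a)}\;\epsilon. \tag{3}$$

**Proof:** Condition (2) gives $\delta>0$. Put $h=\overline x-x$, so that $\|Ah\|_2\le2\epsilon$. Let $S$ index $s$ entries of $h$ of largest absolute value, and write
$$u=h_S,\qquad v=h_{S^c},\qquad U=\|u\|_2,\qquad \sigma=\sigma_s(x)_1,\qquad d=\frac{2\sigma+\|h\|_2}{\sqrt s}.$$

*The tail.* Comparing objective values gives $\|\overline x\|_1-\|x\|_1\le\|\overline x\|_2-\|x\|_2\le\|h\|_2$. If $T$ indexes $s$ largest entries of $x$, the triangle inequality on $T$ and on $T^c$ gives
$$\|\overline x\|_1-\|x\|_1\ge\|h_{T^c}\|_1-\|h_T\|_1-2\sigma\ge\|v\|_1-\|u\|_1-2\sigma ,$$
where the last step uses the choice of $S$. Also $\|u\|_1\le\sqrt s\,U$, and $\|v\|_\infty\le\min_{i\in S}|h_i|$. Therefore
$$\|v\|_1\le\sqrt s\,(U+d),\qquad\|v\|_\infty\le U/\sqrt s. \tag{4}$$

*The head.* By (4), Lemma 1 applies to each $i\in S$ with $\lambda=(U+d)/\sqrt s$. Thus
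$$|\langle Au,Av\rangle|\le\sum_{i\in S}|u_i|\,|\langle A_i,Av\rangle|\le\sqrt s\,U\,b\lambda=bU(U+d).$$
Since $g_{ij}=g_{ji}$, we also have
$$\big|\,\|Au\|_2^2-U^2\big|\le\sum_{i,j\in S,\ i\ne j}g_{ij}\,\frac{u_i^2+u_j^2}{2}\le aU^2. \tag{5}$$
These two estimates give
$$(1-a)U^2\le\|Au\|_2^2=\langle Au,Ah\rangle-\langle Au,Av\rangle\le2\epsilon\sqrt{1+a}\;U+bU(U+d).$$
Dividing by $U$, we obtain the following bound, which is trivial if $U=0$:
$$\delta U\le2\epsilon\sqrt{1+a}+bd. \tag{6}$$

*The whole error.* By (4) again,
$$\|h\|_2^2\le U^2+\|v\|_\infty\|v\|_1\le2U^2+Ud\le\big(\sqrt2\,U+d/2\big)^2. \tag{7}$$
Take square roots, multiply by $\delta\sqrt s$, and insert (6):
$$\delta\sqrt s\,\|h\|_2\le2\sqrt{2s(1+a)}\;\epsilon+\big(\sqrt2\,b+\delta/2\big)\big(2\sigma+\|h\|_2\big).$$
Collecting the terms in $\|h\|_2$ gives (3). □

**Remark 1** Several steps above are standard and are not ours.

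- Testing $Ah$ against $Ah_S$ is the scheme of the closest earlier proofs, [6] and [11]. For mutual coherence, see [1] and [9, Lemma 3].
- The tail estimate is the cone inequality that [11] takes from [8].
- Inequality (5) is [5, Theorem 5.3].
- The bound $\|v\|_2^2\le\|v\|_\infty\|v\|_1$ is used as in (7) in the Lasso analysis of [6].
- Direct use of Gram row sums goes back to the noiseless theory in [7].

The new step is the row-by-row bound on $\langle Au,Av\rangle$. The earlier route first bounds inner products of two $s$-sparse vectors and then extends the bound by convexity. That detour is what requires the polytope lemma, and it is also the source of the order $2s-1$.

We now deduce the main theorem of [11]. The restriction $2s\le n$ only ensures that $\mu_1(2s-1)$ is defined. The case $y=Ax$ stated there is included.

**Theorem 2 ([11, Theorem 1])** *Let $2\le s\le n/2$ and $\|y-Ax\|_2\le\epsilon$. Suppose that*
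$$\gamma(s):=(\sqrt s-1)\mu_1(s-1)+(\sqrt2+\sqrt s-1)\mu_1(2s-1)\le\sqrt s-1. \tag{8}$$
*Then (2) and (3) hold with $a=\mu_1(s-1)$ and $b=\mu_1(2s-1)$. If (8) is strict, every solution $\overline x$ of (1) satisfies $\|\overline x-x\|_2\le C_1\sigma_s(x)_1+C_2\epsilon$, where*
$$C_1=\frac{2\big(1-\mu_1(s-1)+(\sqrt2-1)\mu_1(2s-1)\big)}{\sqrt s-1-\gamma(s)},\qquad C_2=\frac{2\sqrt{2s(1+\mu_1(s-1))}}{\sqrt s-1-\gamma(s)}.$$

**Proof:** With these $a$ and $b$, condition (8) reads $(\sqrt s-1)\delta\ge\sqrt2\,b$. This forces $\delta>0$ when $b>0$. When $b=0$, we have $a=0$ and $\delta=1$. Hence in both cases
$$K=\big(\sqrt s-1-\gamma(s)\big)+\delta/2>\sqrt s-1-\gamma(s)\ge0 .$$
The numerator of $C_1$ equals $2\delta+2\sqrt2\,b$, which exceeds $\delta+2\sqrt2\,b$. So (3) implies the claim. □

The guarantee with a single coherence parameter needs no new argument.

**Theorem 3 ([11, Theorem 3])** *Let $2\le s\le n/2$ and $\|y-Ax\|_2\le\epsilon$. Suppose that*
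$$b:=\mu_1(2s-1)\le\frac{(\sqrt2-1)\sqrt s+1-\sqrt2}{\sqrt s+3-2\sqrt2}. \tag{9}$$
*Then (2) and (3) hold with $a=b$. If (9) is strict, every solution $\overline x$ of (1) satisfies*
$$\|\overline x-x\|_2\le\frac{\big(2+(2\sqrt2-2)b\big)\sigma_s(x)_1+4\sqrt{s(1+b)}\;\epsilon}{\Delta},$$
*where $\Delta=\sqrt s-1+(1-\sqrt2)b-(1+\sqrt2)\sqrt s\,b$.*

**Proof:** The right side of (9) equals $(\sqrt s-1)/\big((1+\sqrt2)\sqrt s+\sqrt2-1\big)$. So (9) says that $\Delta\ge0$, and it is strict exactly when $\Delta>0$. For $a=b$ we have
$$K=\Delta+\tfrac12+(\sqrt2-1)\sqrt s\,b>\Delta,\qquad\delta+2\sqrt2\,b=1+(2\sqrt2-2)b .$$
Now apply (3), noting that $2\sqrt2<4$. □

When equality holds in (8) or (9), the constants of [11] have zero denominators. We still have $K>0$ in those cases, so (3) gives a finite bound. In particular, the exact recovery statements [11, Theorems 2 and 4] hold with their non-strict hypotheses.

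**Theorem 4** *Suppose that $A$ and $s$ satisfy the hypotheses of Theorem 1, 2 or 3. If $x$ is $s$-sparse, $y=Ax$ and $\epsilon=0$, then $x$ is the unique solution of (1).*

**Proof:** In each case (2) holds, and the right side of (3) is zero. Hence $x$ is the only feasible point whose objective value is at most that of $x$. □

## 4 Conclusion

For matrices with unit columns, the stable and exact recovery theorems of [11] follow from one estimate on the rows of the Gram matrix and a few elementary norm inequalities. The proof covers the boundary cases of both conditions in [11], and its constants are no larger than the original ones. It also gives recovery under condition (2), in which only $\mu_1(s-1)$ and $\mu_1(s)$ need to be controlled.
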